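\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate,a4wide,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\B}{\mathcal B}
\newcommand{\Ent}{\mathcal H}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\jap}[1]{\langle#1\rangle}

\title[Sharp rates for likelihood approximation]{Sharp Convergence Rates for Likelihood Approximation with Nested Monte Carlo Normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Neural likelihood approximation, Bayesian inverse problems, nested Monte Carlo, convergence rates}
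\subjclass[2020]{62G05, 62G20, 65C05, 65N21}

\begin{document}

\begin{abstract}
When the likelihood of a Bayesian inverse problem is accessible only through simulation, an un-normalized potential can be learned from $N$ joint samples, with its normalizing constant estimated from $M$ prior samples per observation. Schneider, Helin and Taghizadeh proved that this estimator is consistent in finite dimensions. They left open its rate, the choice of $M$, and the infinite-dimensional case. We treat all three questions by an oracle inequality for potentials of quadratic growth on a separable Hilbert space. In their metric the error is at most of order $\sqrt\epsilon+(\epsilon/M)^{1/(K+1)}$, up to a logarithmic factor in the second term. Here $\epsilon$ is the usual entropy rate plus $M^{-1+\tau}$, with $\tau>0$ arbitrary, and $K$ compares the tails of the candidate normalizing constants with the true one. The second term comes from false posterior modes that the prior samples miss. Lower bounds for linear Gaussian problems show that all exponents are sharp in the worst case, and they identify the critical growth of $M$. We also obtain consistency for every sub-Gaussian prior and every equicontinuous class satisfying the growth bounds, and the exact minimax rate over weighted H\"older classes for a sieve version of the estimator.
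\end{abstract}

\maketitle

\section{Introduction}

Posterior sampling in a Bayesian inverse problem evaluates the likelihood many times. This is an obstacle when each evaluation involves a partial differential equation, or when the measurement process can only be simulated. One remedy is to fit a surrogate for the negative log-likelihood once, from training data.

Schneider, Helin and Taghizadeh \cite{SHT} fit the surrogate in a class of un-normalized potentials and estimate the normalization by a double-loop Monte Carlo sum. Their main statistical result \cite[Theorem 3.7]{SHT} states that approximate minimizers converge in probability to the true potential. It requires a finite-dimensional unknown and a convex class that is bounded in a weighted $C^1$ norm. They leave open the rate of convergence, the best size of the inner loop, and the extension to function spaces. These three questions are the subject of this paper.

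\subsection{State of the art}

Neural likelihood estimation is described in \cite{PSM}, and un-normalized versions in \cite{Glaser}. Frazier et al.\ \cite{Frazier} deduce properties of the resulting posteriors from an assumed learning rate. If the normalization is exact, learning rates belong to the theory of minimum contrast and conditional density estimation \cite{BM,WS,Zhang,BFR}. That theory uses the fact that a likelihood ratio has mean one, which fails once the normalization is estimated.

Nested objectives have been analysed by uniform convergence in conditional stochastic optimization \cite{HCH} and in contrastive learning. The closest quantitative result we know is that of Li, Wei, Yang and Ying \cite{LWYY}. For bounded network scores they bound the uniform deviation of a log-sum-exp objective by $O(M^{-1}+N^{-1/2})$, with a constant that is exponential in the bound on the scores. A related loss, known as ranking or InfoNCE loss, includes the joint sample in the inner sum. It is consistent for fixed $M$ \cite{MC}, and error bounds for bounded scores are given in \cite{LM,Whiteley}.

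Boundedness excludes even the linear Gaussian inverse problem. Moreover, for sub-Gaussian priors and Gaussian noise, the averaged relative variance of the inner estimator can be infinite \cite{GGPW}, although the corresponding Kullback--Leibler (KL) error remains of order $M^{-1}$ up to logarithms \cite{BJPR}. On function spaces, Lipschitz regression admits no algebraic minimax rate \cite{AMP}; see also \cite{Liu}. Slow rates should therefore be expected for Lipschitz potentials too.

\subsection{The problem setting}

Let $\mu$ be a prior on a separable Hilbert space $H$. A potential $f:H\times\R^m\to[0,\infty)$ defines
\[
Z_f(y)=\int_H e^{-f(x,y)}\mu(dx),\qquad \mu_f^y(dx)=\frac{e^{-f(x,y)}}{Z_f(y)}\,\mu(dx).
\]
For the true potential $L$ we write $Z=Z_L$ and $\mu^y=\mu^y_L$. The joint law is $\lambda(dx,dy)\propto e^{-L(x,y)}\mu(dx)\,dy$, and its $y$-marginal is $\pi(dy)\propto Z(y)\,dy$. The population objective is $\Phi(f)=\E^\lambda f+\E^\pi\log Z_f$. Following \cite{SHT}, we measure errors by
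\begin{align*}
\K(f)&=\E^\pi D_{KL}(\mu^y\,\|\,\mu^y_f)=\Phi(f)-\Phi(L),\\
\norm{f-L}_\Phi&=\E^\lambda\,|f+\log Z_f-L-\log Z|.
\end{align*}
The data are mutually independent samples $(x_i,y_i)\sim\lambda$ and $x_{i,j}\sim\mu$, with $i\le N$, $j\le M$ and $M\ge2$. The empirical objective of \cite{SHT} is
\begin{equation}\label{eq:PhiN}
\Phi_N(f)=\frac1N\sum_{i=1}^N\Big(f(x_i,y_i)+\log\frac1M\sum_{j=1}^M e^{-f(x_{i,j},y_i)}\Big).
\end{equation}
Estimators are assumed to be jointly measurable in the data and in $(x,y)$.

\subsection{Our contribution}

We keep the objective \eqref{eq:PhiN} unchanged and prove the following.
\begin{itemize}
\item Theorem~\ref{thm:main} is a finite-sample oracle inequality in $\norm{\cdot}_\Phi$ and in KL divergence. It needs neither bounded potentials nor a convex class, and the dimension of $H$ does not enter its constants.
\item Theorem~\ref{thm:cons} gives consistency on every separable Hilbert space under equicontinuity. It contains \cite[Theorem 3.7]{SHT}.
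\item Theorem~\ref{thm:rates} gives explicit rates for weighted H\"older classes on $\R^{n+m}$, and for locally Lipschitz classes under Gaussian priors on function spaces. For the H\"older classes, minimizing over a sieve attains the minimax rate without logarithmic loss (Theorem~\ref{thm:minimax}).
\item Theorem~\ref{thm:lower} shows that the exponents in Theorem~\ref{thm:rates} are sharp in the worst case, jointly in $N$ and $M$. Corollary~\ref{cor:M} deduces the critical inner sample size.
\end{itemize}
The upper bounds rest on two inequalities. The first replaces the mean-one property of likelihood ratios (Theorem~\ref{thm:exp}). The second transfers Hellinger distances from importance weights to posteriors (Theorem~\ref{thm:transfer}).

Several ingredients are borrowed. The exchangeability identities are standard for the ranking loss \cite{MC,Poole}. The passage from exponential moments to risk bounds follows \cite{WS,Zhang}, and our two-scale entropy quantity is of the type used in \cite{RST}. The slow rate of empirical minimization over large classes goes back to Birg\'e and Massart \cite{BM}.

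Section~\ref{s:prop} contains the assumptions and the two inequalities. Section~\ref{s:rates} states the convergence results, and Section~\ref{s:concl} concludes. The remaining proofs are in the appendices.

\section{The empirical objective and main properties}\label{s:prop}

In this section we study a single summand of \eqref{eq:PhiN}. We write $z=(x,y)$ and $\jap z^2=1+\norm x^2+\norm y^2$. For probability measures we set $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ and $d_{TV}(P,Q)=\frac12\int|dP-dQ|$, so that $\frac12d_H^2\le d_{TV}\le d_H$.

\subsection{Assumptions}

The next two assumptions are in force throughout.

\begin{assumption}\label{a:prior}
There is $C_1>0$ with $\E^\mu e^{C_1\norm x^2}<\infty$.
\end{assumption}

\begin{assumption}\label{a:class}
The class $\F$ consists of non-negative Borel functions and contains $L$. There are $C_2,\delta>0$ such that all $f\in\F$ satisfy
\begin{equation}\label{eq:growth}
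-C_2-\tfrac{C_1}2\norm x^2+\delta\norm y^2\le f(x,y)\le C_2\jap z^2 .
\end{equation}
\end{assumption}

The hypotheses in \cite{SHT} are stronger. There $\F$ is convex and closed, and the lower bound holds with every $\varepsilon>0$ in place of $C_1/2$, for some $\delta(\varepsilon)>0$.

Integrating \eqref{eq:growth} gives
\begin{equation}\label{eq:Z}
c\,e^{-C_2\norm y^2}\le Z_f(y)\le\min\{1,\,Ce^{-\delta\norm y^2}\},\qquad f\in\F .
\end{equation}
Splitting the integral $\int\min\{Z,t\}\,dy$ at $\norm y^2=(2/\delta)\log(e/t)$, we obtain
\begin{equation}\label{eq:tail}
\E^\pi\min\{1,t/Z\}\le Ct\log^{m/2}(e/t),\qquad 0<t\le1 .
\end{equation}

\begin{definition}
A number $K\ge1$ is a \emph{tail exponent} if there is $c_K>0$ such that $Z_f(y)\ge c_KZ(y)^K$ for all $f\in\F$ and $y\in\R^m$.
\end{definition}

This is not an additional assumption: by \eqref{eq:Z}, $K=C_2/\delta$ is always a tail exponent. If $f-L$ is uniformly bounded above, one may take $K=1$.

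\begin{example}
Let $\mu=\N(0,\sigma^2)$ on $\R$ and $L=\frac12(y-x)^2$. The potential $f=\frac12y^2$ of the zero forward map has $Z_f\propto Z^{1+\sigma^2}$. For any class containing it, $K\ge1+\sigma^2$. Thus $K$ can be large when the data are informative.
\end{example}

\begin{definition}\label{def:weight}
Fix $q\ge1$ and a Borel function $W:H\to[0,\infty]$ with $W(x)\ge\norm x^2$ and $\E^\mu e^{aW}\le C_W$ for some $a>0$. Put
\[
V(x,y)=1+W(x)+\norm y^2,\qquad \norm h_V=\sup_{\{V<\infty\}}|h|/V^q .
\]
For $\G\subset\F$, let $\Ent(u)$ be the logarithm of the smallest size of a $u$-net of $\G$ in $\norm\cdot_V$ with centres in $\G$. The \emph{entropy rate} of $\G$ is
\[
r_N(\G)=\inf_{0<\alpha\le\gamma}\Big\{\gamma^2+\frac{\Ent(\gamma)}N+\alpha+\frac1{\sqrt N}\int_\alpha^\gamma\sqrt{\Ent(u)}\,du\Big\}.
\]
\end{definition}

The choice $W=\norm x^2$ is always admissible. For finite $\G$ we have $r_N(\G)\le N^{-1}\log|\G|$.

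We fix a tail exponent $K$ and a number $\tau\in(0,1)$. Constants $c,C>0$ may change from line to line. They depend only on $m,\tau,K,c_K,q,a,C_W$ and the constants of the assumptions in force, including the expectation in Assumption~\ref{a:prior}.

\subsection{A Hellinger distance for importance weights}

Consider one block $(y,x_0,x_1,\dots,x_M)$, where $(x_0,y)\sim\lambda$ and $x_1,\dots,x_M\sim\mu$ are independent. Let $P$ denote expectation over a block, and $P_N$ the average over the $N$ observed blocks. For a function $h$ write $h_j=h(x_j,y)$. Define
\[
\ell_f=f_0+\log\frac1M\sum_{j=1}^Me^{-f_j},\qquad
w_j^f=\frac{e^{-f_j}}{\sum_{k=1}^Me^{-f_k}},\qquad
p_j^f=\frac{e^{-f_j}}{\sum_{k=0}^Me^{-f_k}} .
\]
The weights $w^f$ are indexed by $1,\dots,M$, and the weights $p^f$ by $0,\dots,M$. We have $\Phi_N(f)=P_N\ell_f$. The map $f\mapsto\ell_f$ is convex, and its derivative in the direction $h$ is $h_0-\sum_jw^f_jh_j$. Moreover,
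\begin{equation}\label{eq:rank}
\ell_f=-\log(Mp_0^f)-\Delta_f,\qquad \Delta_f:=\log(1+e^{-\ell_f}/M)=-\log(1-p_0^f).
\end{equation}
Finally, put
\[
g_f=\ell_L-\ell_f,\qquad \mathsf d_f=d_H^2(w^L,w^f),\qquad D(f)=P\mathsf d_f,
\]
and
\[
S=V(x_0,y)+\frac1a\log\frac1M\sum_{j=1}^Me^{aW(x_j)}\ \ge1 .
\]
The following three lemmas are proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:mom}
There is $\kappa>0$ with $Pe^{\kappa S}\le C$. For all $f,f'$ in the convex hull of $\F$,
\begin{gather}
|\ell_f|\le C_2S,\qquad \sum_jw_j^fV_j^{2q}\le CS^{2q},\label{eq:mom}\\
|\ell_f-\ell_{f'}|+d_H(w^f,w^{f'})\le CS^q\norm{f-f'}_V,\qquad \K(f)\le C\norm{f-L}_V^2 .\label{eq:lip}
\end{gather}
\end{lemma}

\begin{lemma}\label{lem:exch}
Let $f$ be in the convex hull of $\F$, and let $h$ be Borel with $h/\jap z^2$ bounded. Then
\begin{enumerate}[(i)]
\item $P(p_0^f/p_0^L)=1$;
\item $P\big(h_0-\sum_jw_j^Lh_j\big)=P\big[p_0^L\big(h_0-\sum_jw_j^Lh_j\big)\big]$;
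\item $Pp_0^L\le CM^{-1}\log^{m/2}M$;
\item $P(\ell_f-\ell_L)\le\K(f)+P\Delta_L$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:dist}
For all $f\in\F$ and $R\ge1$,
\begin{gather}
\E^\pi d_{TV}(\mu^y,\mu_f^y)\le\norm{f-L}_\Phi\le\K(f)+2\,\E^\pi d_H(\mu^y,\mu^y_f),\label{eq:PhiH}\\
\K(f)\le CR\,\E^\pi d_H^2(\mu^y,\mu_f^y)+Ce^{-cR}.\label{eq:KH}
\end{gather}
\end{lemma}

\subsection{Main properties}

By \eqref{eq:rank} and Lemma~\ref{lem:exch}(i), the loss $\ell_f$ is a normalized log-likelihood loss up to the remainder $\Delta_f$. This remainder can be much larger for a general $f$ than for $L$. We therefore use \eqref{eq:rank} only at a point of the segment from $L$ to $f$ that is close to $L$. The convexity gap along the segment then supplies the distance $\mathsf d_f$ to the far endpoint.

\begin{theorem}\label{thm:exp}
There are a constant $\eta\in(0,\frac12]$ and a function $\Delta\ge\Delta_L$ of the block such that $P\Delta\le CM^{-1+\tau}$ and
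\[
P\exp\Big(\frac{\eta g_f-\Delta}2\Big)\le\exp\Big(-\frac{\eta D(f)}4\Big)\qquad\text{for all }f\in\F .
\]
\end{theorem}

\begin{proof}
Let $h=f-L$ and $f_\eta=L+\eta h$, where $\eta\le\frac12$ is chosen below. Direct substitution gives
\[
g_{f_\eta}=\eta g_f-\log\sum_j(w_j^L)^{1-\eta}(w_j^f)^\eta .
\]
By Jensen's inequality, the sum is at most $\big(\sum_j(w_j^Lw_j^f)^{1/2}\big)^{2\eta}=(1-\mathsf d_f/2)^{2\eta}\le e^{-\eta\mathsf d_f}$. Hence
\begin{equation}\label{eq:gap}
\eta(g_f+\mathsf d_f)\le g_{f_\eta}.
\end{equation}
On the other hand, convexity, $|h|\le C_2V$ and \eqref{eq:mom} give
\[
g_{f_\eta}\le\eta\Big(\sum_jw_j^Lh_j-h_0\Big)\le C_3\eta S,
\]
with $C_3$ independent of $\eta$ and $f$. Thus $\Delta_{f_\eta}\le\Delta:=\log(1+e^{-\ell_L+C_3\eta S}/M)$, and \eqref{eq:rank} yields $g_{f_\eta}\le\log(p_0^{f_\eta}/p_0^L)+\Delta$. With \eqref{eq:gap} and Lemma~\ref{lem:exch}(i) we obtain
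\[
P\exp(\eta g_f+\eta\mathsf d_f-\Delta)\le1 .
\]
The Cauchy--Schwarz inequality now gives $Pe^{(\eta g_f-\Delta)/2}\le(Pe^{-\eta\mathsf d_f})^{1/2}$. Since $0\le\eta\mathsf d_f\le1$, we have $Pe^{-\eta\mathsf d_f}\le1-\eta D(f)/2\le e^{-\eta D(f)/2}$.

It remains to bound $P\Delta$. If $e^{-\ell_L}/M\le1$, then $e^{-\ell_L}/M\le2p_0^L$. Otherwise $p_0^L\ge\frac12$, and $\Delta\le CS$ by \eqref{eq:mom}. In both cases $\Delta\le Cp_0^LSe^{C_3\eta S}$. Take $\eta=\min\{\frac12,\kappa\tau/(4C_3)\}$. H\"older's inequality, $p_0^L\le1$, Lemma~\ref{lem:mom} and Lemma~\ref{lem:exch}(iii) give
\[
P\Delta\le C(Pp_0^L)^{1-\tau/2}\big(P[S^{2/\tau}e^{\kappa S/2}]\big)^{\tau/2}\le CM^{-1+\tau}.\qedhere
\]
\end{proof}

The next result shows how much of the distance between two posteriors is visible in $M$ prior samples.

\begin{theorem}\label{thm:transfer}
For all $f\in\F$ and $y\in\R^m$,
\[
d_H^2(\mu^y,\mu^y_f)\le4\Big(1+\frac2{MZ(y)}\Big)\Big(1+\frac2{MZ_f(y)}\Big)\,\E[\mathsf d_f\mid y].
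\]
\end{theorem}

\begin{proof}
Fix $y$. Let $u=d\mu^y/d\mu\le1/Z$ and $v=d\mu_f^y/d\mu\le1/Z_f$, and put $U=\sum_{j=1}^Mu_j$ and $U'=\sum_{j=1}^Mv_j$. From $2(1-t)\ge1-t^2$ and Lagrange's identity,
\[
\mathsf d_f\ge1-\frac{\big(\sum_j\sqrt{u_jv_j}\big)^2}{UU'}=\sum_{1\le j<k\le M}\frac{(\sqrt{u_jv_k}-\sqrt{u_kv_j})^2}{UU'} .
\]
The function $(U,U')\mapsto1/(UU')$ is convex. Its conditional expectation given $x_j,x_k$ is therefore at least $(M+2/Z)^{-1}(M+2/Z_f)^{-1}$. Each numerator has expectation $2-2(\E^\mu\sqrt{uv})^2\ge d_H^2(\mu^y,\mu_f^y)$. There are $\binom M2\ge M^2/4$ terms, and the claim follows.
\end{proof}

\section{Convergence rates and the inner sample size}\label{s:rates}

We now state the results for minimizers of $\Phi_N$. The upper bounds are proved in Appendix~\ref{app:upper}, and the lower bounds in Appendix~\ref{app:lower}.

\subsection{An oracle inequality}

Besides $\mu_f^y$ we consider the output of sampling importance resampling \cite{Rubin}: draw $M$ fresh prior samples and select one with probabilities $w^f$. Denote the law of the selected point by $\tilde\mu_f^y$. The following is our main result.

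\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:prior} and~\ref{a:class} hold. Fix $\G\subset\F$, $f^\circ\in\F$ and $\rho\ge0$. Let $\hat f$ be an estimator with values in $\G$ such that $\Phi_N(\hat f)\le\Phi_N(f^\circ)+\rho$. Suppose that
\[
\K(f^\circ)+\rho+r_N(\G)+M^{-1+\tau}\le\epsilon\le1,
\]
and put $\omega=(\epsilon/M)^{1/(K+1)}$. Then
\begin{align}
\E\norm{\hat f-L}_\Phi&\le C\big(\sqrt\epsilon+\omega\log^{1+m/2}(e/\omega)\big),\label{eq:m1}\\
\E\,\K(\hat f)&\le C\big(\epsilon\log(e/\epsilon)+\omega\log^{1+m/2}(e/\omega)\big),\label{eq:m2}\\
\E\,\E^\pi d_H^2(\mu^y,\tilde\mu^y_{\hat f})&\le C\epsilon .\label{eq:m3}
\end{align}
\end{theorem}

If $\hat f$ minimizes $\Phi_N$ over $\G$ up to $\rho$, every $f^\circ\in\G$ is admissible. The class $\G$ need not be convex or contain $L$. It may, for instance, consist of neural networks obeying \eqref{eq:growth}.

The term $\omega$ has the following interpretation. Where $Z(y)\approx t$, a candidate may have $Z_f(y)\approx t^K$, so it can place its posterior on a set of prior mass $t^K$. The inner sample meets this set with probability about $Mt^K$. Such a false mode adds about $Mt^{K+1}$ to the objective but about $t$ to the error, and $Mt^{K+1}=\epsilon$ gives $t=\omega$. By \eqref{eq:m3}, resampling removes this contribution.

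\subsection{Consistency and rates}

A suitable weight $W$ gives consistency in any dimension.

\begin{theorem}\label{thm:cons}
Let Assumptions~\ref{a:prior} and~\ref{a:class} hold, and let $\F$ be equicontinuous at each point of $H\times\R^m$. Suppose that $M=M(N)\to\infty$ and that $\hat f\in\F$ satisfies $\Phi_N(\hat f)\le\inf_\F\Phi_N+o_P(1)$. Then $\norm{\hat f-L}_\Phi\to0$ in probability.
\end{theorem}

Explicit rates require quantitative regularity.

\begin{assumption}\label{a:reg}
One of the following two conditions holds.
\begin{itemize}
\item[(H)] $H=\R^n$, and for an integer $s\ge1$ the functions $f/\jap z^2$, $f\in\F$, form a bounded subset of $C^s(\R^d)$, where $d=n+m$. In this case put
\[
\bar r_N=\max\{N^{-2s/(2s+d)},\,N^{-s/d}\}.
\]
\item[(G)] $\mu$ is a centred Gaussian measure, and in some orthonormal basis its $j$th coordinate has variance at most $Bj^{-b}$, where $b>1$. All $f\in\F$ satisfy $|f(z)-f(z')|\le B\max\{\jap z,\jap{z'}\}^2\norm{z-z'}$. In this case put
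\[
\bar r_N=(\log N)^{-(b-1)/2}.
\]
\end{itemize}
\end{assumption}

Condition (H) with $s=1$ is the regularity assumption of \cite{SHT}. The Lipschitz condition in (G) holds for their residual and calibrated residual classes.

\begin{theorem}\label{thm:rates}
Let Assumptions~\ref{a:prior}--\ref{a:reg} hold, and let $\hat f\in\F$ satisfy $\Phi_N(\hat f)\le\inf_\F\Phi_N+\bar r_N$. Then \eqref{eq:m1}--\eqref{eq:m3} hold for all large $N$ and $M$ with
\[
\epsilon=C\bar r_N+M^{-1+\tau}.
\]
In case (H) with $d=2s$, the term $C\bar r_N$ is to be multiplied by $\log N$.
\end{theorem}

Restricting the minimization to a net removes the term $N^{-s/d}$.

\begin{theorem}\label{thm:minimax}
Let Assumptions~\ref{a:prior}, \ref{a:class} and (H) hold. Let $M\ge N^\nu$ for a fixed $\nu>\frac{2s}{2s+d}\max\{1,\frac{K-1}2\}$.
\begin{enumerate}[(a)]
\item There are finite sets $\G_N\subset\F$, not depending on $L$, such that any minimizer $\hat f$ of $\Phi_N$ over $\G_N$ satisfies $\E\norm{\hat f-L}_\Phi\le C_\nu N^{-s/(2s+d)}$ for large $N$.
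\item Let $\mu=\N(0,I_n)$ and $\F=\{1+\frac12\norm y^2+h:\norm h_{C^s}\le1\}$. For any value of $M$, every estimator satisfies $\sup_{L\in\F}\E\norm{\hat f-L}_\Phi\ge cN^{-s/(2s+d)}$.
\end{enumerate}
\end{theorem}

\subsection{Sharpness and the choice of $M$}

The bounds in Theorem~\ref{thm:rates} are uniform over all classes that satisfy the assumptions with given constants. In this uniform sense, the exponents in \eqref{eq:m1} and \eqref{eq:m2} cannot be improved, even for exact minimizers over convex classes.

\begin{theorem}\label{thm:lower}
Fix $K\ge1$, $\tau\in(0,1)$ and $m\ge1$. Fix either case (H) with given $n,s$, or case (G) with $\dim H=\infty$ and given $b$. There are a linear Gaussian inverse problem and, for large $N$ and $M$, closed convex classes $\F_{N,M}$ with the following properties.
\begin{enumerate}[(a)]
\item Assumptions~\ref{a:prior}--\ref{a:reg} hold and $K$ is a tail exponent, with constants independent of $N$ and $M$. The growth bound holds in the stronger form of \cite{SHT}.
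\item $\Phi_N$ attains its minimum on $\F_{N,M}$. With probability tending to one as $\min\{N,M\}\to\infty$, every minimizer $\hat f$ satisfies
\[
\norm{\hat f-L}_\Phi\ge c(\sqrt{\epsilon_-}+\omega_-),\qquad \K(\hat f)\ge c(\epsilon_-+\omega_-),
\]
where $\epsilon_-=\bar r_N+M^{-1-\tau}$ and $\omega_-=(\epsilon_-/M)^{\frac1{K+1}+\tau}$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:M}
In the setting of Theorem~\ref{thm:rates}, with $d\neq2s$ in case (H), let $M=\lceil\bar r_N^{-\nu}\rceil$ for a fixed $\nu>0$.
\begin{enumerate}[(a)]
\item If $\nu>\max\{1,\frac{K-1}2\}$, then $\E\norm{\hat f-L}_\Phi=O(\bar r_N^{1/2})$, and this order is attained in the worst case. If $\nu<\max\{1,\frac{K-1}2\}$, the worst-case error is at least $\bar r_N^{1/2-c}$ for some $c>0$ and all large $N$.
\item If $\nu>K$, then $\E\,\K(\hat f)=O(\bar r_N\log(1/\bar r_N))$, which is sharp up to the logarithm. If $\nu<K$, the worst-case error is at least $\bar r_N^{1-c}$ for some $c>0$ and all large $N$.
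\end{enumerate}
\end{corollary}

\begin{proof}
For $\nu>1$, choose $\tau$ with $\nu(1-\tau)\ge1$. Then Theorem~\ref{thm:rates} applies with $\epsilon\asymp\bar r_N$ and $\omega\asymp\bar r_N^{(1+\nu)/(K+1)}$. In Theorem~\ref{thm:lower} we have $\epsilon_-\ge c\bar r_N^{\min\{1,\nu(1+\tau)\}}$ and $\omega_-\ge c\bar r_N^{(1+\nu)(1/(K+1)+\tau)}$. Compare these exponents with $\frac12$ and $1$, and take $\tau$ small.
\end{proof}

For example, under the assumptions of \cite[Theorem 3.7]{SHT} with $n+m\ge3$, and with $M$ above the threshold, the worst-case error in $\norm\cdot_\Phi$ has exact order $N^{-1/(2(n+m))}$. With $M$ as in Theorem~\ref{thm:minimax}, the sieve improves this to the minimax order $N^{-1/(n+m+2)}$. In case (G) the exact worst-case order is $(\log N)^{-(b-1)/4}$.

\section{Conclusions}\label{s:concl}

The nested Monte Carlo objective admits finite-sample guarantees for potentials of quadratic growth, on function spaces as well as in finite dimensions. The inner sample size it requires depends on how quickly the normalizing constants of the candidates can decay. After importance resampling this dependence disappears: $M=\lceil\bar r_N^{-\nu}\rceil$ with any $\nu>1$ suffices in \eqref{eq:m3}.

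Some limitations remain. The classes in Theorem~\ref{thm:lower} depend on $N$ and $M$, and a particular class may behave better than the worst case. In the terms involving $M$, the upper and lower bounds differ by an arbitrarily small power. The rate in case (G) is sharp for minimization over the whole class, and we do not claim that it is minimax among all estimators. Finally, the results are statistical and do not address the cost of finding a minimizer.

\appendix

\section{Auxiliary results}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
Let $\kappa=\min\{a,\delta\}/2$. By \eqref{eq:growth}, \eqref{eq:Z} and the Cauchy--Schwarz inequality,
\[
\E^\lambda e^{\kappa V}\le C\int e^{(\kappa-\delta)\norm y^2}dy\;\E^\mu e^{\kappa W+C_1\norm x^2/2}\le C .
\]
The two summands of $S$ are independent, and $P(\frac1M\sum_je^{aW(x_j)})^{\kappa/a}\le C_W^{\kappa/a}$. Hence $Pe^{\kappa S}\le C$.

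Jensen's inequality gives $\frac1M\sum_{j\ge1}V_j\le S$, and then $e^{-C_2S}\le\frac1M\sum_{j\ge1}e^{-f_j}\le1$. It follows that $|\ell_f|\le C_2S$ and $w_j^f\le e^{C_2S}/M$. Consequently $\sum_jw_j^fe^{aV_j}\le e^{(C_2+a)S}$. By Markov's inequality, the indices with $V_j>(1+C_2/a)S+t$ carry weight at most $e^{-at}$. Integrating this tail proves \eqref{eq:mom}. The same argument with $\mu$ in place of the empirical measure gives
\begin{equation}\label{eq:postmom}
\E^{\mu_f^y}V^{2q}\le C(1+\norm y^2)^{2q}.
\end{equation}

Let $h=f-f'$. Along the segment $f'+th$, the derivative of $\ell$ is $h_0-\sum_jw_jh_j$, and the derivative of $\sqrt{w_j}$ is $-\frac12\sqrt{w_j}(h_j-\sum_kw_kh_k)$. So \eqref{eq:mom} gives the first bound in \eqref{eq:lip}.

Now let $h=f-L$. The function $t\mapsto D_{KL}(\mu^y\|\mu^y_{L+th})$ and its first derivative vanish at $t=0$. Its second derivative is the variance of $h$ under $\mu^y_{L+th}$. Taylor's formula, \eqref{eq:postmom} and integration against $\pi$ give the second bound.
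\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exch}]
Fix $y$, let $u=d\mu^y/d\mu$ and put $U_0=\sum_{j=0}^Mu_j$, so that $p_j^L=u_j/U_0$. Let $\E_0$ denote expectation under $\mu^{\otimes(M+1)}$. For a function $F$ of the block we have $\E[F\mid y]=\E_0[u_0F]$. Since $\E_0$ is invariant under permutations,
\begin{gather*}
\E[p_0^f/p_0^L\mid y]=\E_0[p_0^fU_0]=\frac{\E_0U_0}{M+1}=1,\qquad \E[U_0^{-1}\mid y]=\frac1{M+1},\\
\E\Big[\sum_{j=0}^Mp_j^Lh_j\,\Big|\,y\Big]=\frac1{M+1}\E_0\sum_{j=0}^Mu_jh_j=\E[h_0\mid y].
\end{gather*}
The first identity is (i). The third gives (ii), because $p_j^L=(1-p_0^L)w_j^L$ for $j\ge1$. The second, together with $u_0\le1/Z$, gives $\E[p_0^L\mid y]\le\min\{1,1/(MZ)\}$. Thus (iii) follows from \eqref{eq:tail}.

For (iv), Jensen's inequality gives $P\ell_f\le\Phi(f)$. Further, $\ell_L+\Delta_L=L_0+\log Z+\log(U_0/M)$, and $P\log(U_0/M)\ge-\log P(M/U_0)\ge0$. Hence $P\ell_L\ge\Phi(L)-P\Delta_L$.
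\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dist}]
Let $u,v$ be the $\mu$-densities of $\mu^y,\mu^y_f$, so that $\norm{f-L}_\Phi=\E^\pi\E^\mu[u|\log(u/v)|]$. The lower bound in \eqref{eq:PhiH} follows from $u\log_+(u/v)\ge(u-v)_+$; it holds for any potential $f$. The upper bound follows from $|t|=t+2(-t)_+$ and $u\log_+(v/u)\le(v-u)_+$.

For \eqref{eq:KH}, write $\K(f)=\E^\pi\E^\mu[u\log(u/v)-u+v]$. For all $r>0$,
\[
r\log r-r+1\le C(1+\log_+r)(\sqrt r-1)^2,
\]
because the ratio of the two sides has finite limits at $0$, $1$ and $\infty$. The set $\{\log(u/v)\le R\}$ therefore contributes at most $CR\,\E^\pi d_H^2(\mu^y,\mu^y_f)$. On its complement the integrand is at most $u\log(u/v)$. By \eqref{eq:Z} we have $\log(u/v)\le f-\log Z\le C\jap z^2$. Since $\E^\lambda e^{\kappa\jap z^2}\le C$, the complement contributes at most $Ce^{-cR}$.
\end{proof}

\section{Proofs of the upper bounds}\label{app:upper}

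\subsection*{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Fix $0<\alpha\le\gamma$ for which the expression defining $r_N(\G)$ is finite. Let $\gamma_k=2^{-k}\gamma$, and let $J\ge0$ be the least integer with $\gamma_J\le4\alpha$. For $k\le J$, choose a minimal $\gamma_k$-net $\G^{(k)}$ of $\G$, and let $f^{(k)}\in\G^{(k)}$ be a point nearest to $f$.

\textbf{Step 1: The coarsest net.}
By Theorem~\ref{thm:exp} and independence of the blocks,
\[
\E\exp\Big(\frac{N\eta}2\Big[P_Ng_f+\frac{D(f)}2-\frac{P_N\Delta}\eta\Big]\Big)\le1 .
\]
Summing over $\G^{(0)}$ and applying Jensen's inequality gives
\begin{equation}\label{eq:s1}
\E\max_{f\in\G^{(0)}}\Big[P_Ng_f+\frac{D(f)}2\Big]\le\frac{2\Ent(\gamma)}{\eta N}+\frac{P\Delta}\eta .
\end{equation}

\textbf{Step 2: Chaining.}
If $|\phi_1|,\dots,|\phi_r|\le F$, then symmetrization and the maximal inequality for Rademacher sums give $\E\max_i(P_N-P)\phi_i\le2(2N^{-1}PF^2\log r)^{1/2}$. There are at most $e^{2\Ent(\gamma_k)}$ increments $g_{f^{(k)}}-g_{f^{(k-1)}}$, and by \eqref{eq:lip} they are bounded by $C\gamma_kS^q$. Also $|g_f-g_{f^{(J)}}|\le C\alpha S^q$. For $1\le k\le J$ we have $\gamma_{k+1}>\alpha$ and $\gamma_k\sqrt{\Ent(\gamma_k)}\le2\int_{\gamma_{k+1}}^{\gamma_k}\sqrt{\Ent}$. Hence there is a random variable $X$ with
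\begin{equation}\label{eq:s2}
\sup_{f\in\G}(P_N-P)(g_f-g_{f^{(0)}})\le X,\qquad \E X\le C\Big(\alpha+\frac1{\sqrt N}\int_\alpha^\gamma\sqrt{\Ent(u)}\,du\Big).
\end{equation}

\textbf{Step 3: The mean of the increments.}
Write $f'=f^{(0)}$ and $h=f'-f$. Convexity and Lemma~\ref{lem:exch}(ii) give
\begin{align*}
P(g_f-g_{f'})&\le P\Big(h_0-\sum_jw_j^{f'}h_j\Big)\\
&=P\Big[p_0^L\Big(h_0-\sum_jw_j^Lh_j\Big)\Big]+P\sum_j(w_j^L-w_j^{f'})h_j .
\end{align*}
The last sum is at most $\mathsf d_{f'}^{1/2}\big(2\sum_j(w_j^L+w_j^{f'})h_j^2\big)^{1/2}$. Using $|h|\le\gamma V^q$, \eqref{eq:mom}, the Cauchy--Schwarz inequality and $(p_0^L)^2\le p_0^L\le\Delta$, we find
\[
P(g_f-g_{f'})\le C\gamma\big(\sqrt{P\Delta}+\sqrt{D(f')}\big)\le\tfrac14D(f')+P\Delta+C\gamma^2 .
\]
Moreover, $D(f)\le2D(f')+C\gamma^2$ by \eqref{eq:lip}. For all $f\in\G$ we thus have
\[
P_Ng_f+\tfrac18D(f)\le P_Ng_{f'}+\tfrac12D(f')+X+P\Delta+C\gamma^2 .
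\]
By hypothesis $P_Ng_{\hat f}\ge P_Ng_{f^\circ}-\rho$, and Lemma~\ref{lem:exch}(iv) gives $Pg_{f^\circ}\ge-\K(f^\circ)-P\Delta$. Take expectations, insert \eqref{eq:s1} and \eqref{eq:s2}, and optimize over $\alpha$ and $\gamma$. This proves
\begin{equation}\label{eq:D}
\E D(\hat f)\le C\epsilon .
\end{equation}

\textbf{Step 4: From weights to posteriors.}
Since $\epsilon\ge1/M$ and $K\ge1$, we have $1/M\le\omega\le1$. Also $1/(M\omega^K)=\omega/\epsilon$. Put $\Lambda=\log^{m/2}(e/\omega)$. By \eqref{eq:tail}, $\pi(Z<\omega)\le C\omega\Lambda$. On $\{Z\ge\omega\}$, Theorem~\ref{thm:transfer} and $Z_f\ge c_KZ^K$ give
\[
d_H^2(\mu^y,\mu_f^y)\le C\Big(1+\frac\omega\epsilon\cdot\frac\omega{Z(y)}\Big)\E[\mathsf d_f\mid y].
\]
We first integrate this bound using $\omega/Z\le1$. We then integrate its square root using the Cauchy--Schwarz inequality and \eqref{eq:tail}. For every $f\in\F$ this yields
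\begin{align*}
\E^\pi d_H^2(\mu^y,\mu^y_f)&\le C(1+\omega/\epsilon)D(f)+C\omega\Lambda,\\
\E^\pi d_H(\mu^y,\mu^y_f)&\le C(1+\omega^2\Lambda/\epsilon)^{1/2}D(f)^{1/2}+C\omega\Lambda .
\end{align*}
By \eqref{eq:D}, at $f=\hat f$ these quantities have expectations at most $C(\epsilon+\omega\Lambda)$ and $C(\sqrt\epsilon+\omega\Lambda)$, respectively. Now \eqref{eq:KH} with $R=C\log(e/\max\{\epsilon,\omega\})$ proves \eqref{eq:m2}, and \eqref{eq:PhiH} proves \eqref{eq:m1}.

\textbf{Step 5: Resampling.}
Consider the joint law of the fresh samples and the selected index, under $w^L$ and under $w^f$. The squared Hellinger distance between these two laws is $\E[\mathsf d_f\mid y]$. By data processing, $\E^\pi d_H^2(\tilde\mu_L^y,\tilde\mu_f^y)\le D(f)$.

Let $u=d\mu^y/d\mu$. By Jensen's inequality,
\[
\frac{d\tilde\mu^y_L}{d\mu}(x)=\E\frac{Mu(x)}{u(x)+\sum_{j=2}^Mu(x_j)}\ge\frac{Mu(x)}{u(x)+M-1}\ge\frac{u(x)}{1+1/(MZ)} .
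\]
Thus $d_H^2(\mu^y,\tilde\mu_L^y)\le2\min\{1,1/(MZ)\}$. The triangle inequality, \eqref{eq:tail} and \eqref{eq:D} give \eqref{eq:m3}.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:cons}}
\begin{proof}
By tightness, there are compact sets $H_1\subset H_2\subset\cdots$ with $\mu(H\setminus H_k)\le e^{-k}$. Put $W(x)=\norm x^2+\inf\{k:x\in H_k\}$ and $q=2$. This weight is admissible, by the Cauchy--Schwarz inequality.

For $R\ge1$, the set $\{V\le R\}$ has compact closure. By the Arzel\`a--Ascoli theorem, $\F$ is totally bounded in the supremum norm on this set. Outside it, $|f-f'|/V^2\le C_2/R$. Hence $\Ent(\gamma)<\infty$ for every $\gamma>0$, and the choice $\alpha=\gamma$ shows that $r_N(\F)\to0$.

There is a deterministic sequence $\rho_N\to0$ such that the event $\{\Phi_N(\hat f)>\Phi_N(L)+\rho_N\}$ has probability tending to zero. Replace $\hat f$ by $L$ on this event, and apply Theorem~\ref{thm:main} with $\G=\F$ and $f^\circ=L$.
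\end{proof}

\subsection*{Proof of Theorems~\ref{thm:rates} and~\ref{thm:minimax}(a)}
\begin{proof}
For Theorem~\ref{thm:rates} we take $\G=\F$ and $f^\circ=L$, so it suffices to bound $r_N(\F)$.

\textbf{Case (H).}
Take $W=\norm x^2$ and $q=s+1$. On a unit cube, a bounded subset of $C^s$ has supremum-norm entropy at most $Cu^{-d/s}$ at radius $u$ \cite[Theorem 2.7.1]{VW}. On the cube $k+[0,1]^d$, $k\in\mathbb Z^d$, cover the functions $f/\jap z^2$ at radius $cu\jap k^{2s}$. Only finitely many of these covers are non-trivial. Combining them and moving the centres into $\F$ gives
\[
\Ent(u)\le Cu^{-d/s}\sum_{k\in\mathbb Z^d}\jap k^{-2d}\le Cu^{-d/s}.
\]
With $\gamma=N^{-s/(2s+d)}$ and $\alpha=N^{-s/d}$ we get $r_N(\F)\le C\bar r_N$, with an extra factor $\log N$ if $d=2s$.

For Theorem~\ref{thm:minimax}(a), let $\G_N$ be a minimal $\gamma$-net of $\F$. Then $r_N(\G_N)\le\Ent(\gamma)/N\le C\gamma^2$. By \eqref{eq:lip}, some $f^\circ\in\G_N$ has $\K(f^\circ)\le C\gamma^2$. For small $\tau$, the condition on $\nu$ allows $\epsilon=C\gamma^2$ and gives $\omega\le C\gamma^{1+c}$. Now apply \eqref{eq:m1}.

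\textbf{Case (G).}
Denote the coordinates of $x$ by $x^{(j)}$. For an integer $J\ge1$, put $\gamma=J^{-(b-1)/2}$, $q=2$ and
\[
W(x)=\norm x^2+\frac1J\sum_{j\le J}j^b|x^{(j)}|^2+\gamma^{-2}\sum_{j>J}|x^{(j)}|^2 .
\]
Then $\E^\mu W\le C$ uniformly in $J$. Unless $W$ vanishes almost surely, $W/\E^\mu W$ is a convex combination of squared standard normal variables, and Jensen's inequality gives $\E^\mu\exp(W/(4\E^\mu W))\le\sqrt2$. So $a$ and $C_W$ can be chosen independently of $J$.

Given $x$ with $W(x)\le1$, round its first $J$ coordinates towards zero to integer multiples $k_jJ^{-b/2}$, and set the others to zero. This moves $x$ by at most $\sqrt2\gamma$. The integers $k_j$ satisfy $\sum_{j\le J}(j/J)^bk_j^2\le J$. The number of rounded points is therefore at most
\[
e^J\prod_{j\le J}\sum_{k\in\mathbb Z}e^{-(j/J)^bk^2}\le e^J\prod_{j\le J}3(J/j)^{b/2}\le e^{CJ}.
\]
This is the familiar order of Gaussian quantization \cite{LP}.

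If $V(z)\le1/\gamma$, apply this rounding to $x/\lceil V(z)^{1/2}\rceil$ and scale back. Also round the coordinates of $y$ towards zero to multiples of $\gamma$. The resulting point $z'$ satisfies $\jap{z'}\le\jap z$ and $\norm{z-z'}\le C\gamma V(z)^{1/2}$. It lies in a fixed set $\mathcal Z$ of size at most $e^{CJ}$.

Suppose that $f,f'\in\F$ satisfy $|f-f'|\le\gamma\jap\cdot^2$ on $\mathcal Z$. The Lipschitz condition gives $|f-f'|\le C\gamma V^2$ on $\{V\le1/\gamma\}$. On the complement, $|f-f'|\le C_2V\le C_2\gamma V^2$. Hence $\Ent(C\gamma)\le e^{CJ}\log(C/\gamma)$. For $J=\lfloor c\log N\rfloor$ with $c$ small, this is at most $\sqrt N$ when $N$ is large. Taking both radii in Definition~\ref{def:weight} equal to $C\gamma$ gives $r_N(\F)\le C\bar r_N$.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

Both proofs use the following bumps. For $1/l\in\mathbb N$, divide $[0,1]^d$ into cubes of side $l$. Let $\phi_1,\dots,\phi_{l^{-d}}$ be rescaled copies of a fixed non-zero smooth function with values in $[0,1]$, each supported in the interior of one cube. Sums $\sum_ka_k\phi_k$ with $|a_k|\le l^s$ are bounded in $C^s$, uniformly in $l$.

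\subsection*{Proof of Theorem~\ref{thm:minimax}(b)}
\begin{proof}
Let $1/l=\lceil N^{1/(2s+d)}\rceil$ and
\[
\psi_k(x,y)=\phi_k(x,y)-\phi_k(-x,y)-\phi_k(x,-y)+\phi_k(-x,-y).
\]
For a sign vector $\vartheta$, put $u_\vartheta=1+\zeta l^s\sum_k\vartheta_k\psi_k$. If $\zeta>0$ is a small constant, then $L_\vartheta=1+\frac12\norm y^2-\log u_\vartheta$ belongs to $\F$. Each $\psi_k$ is odd in $x$ and in $y$. So the joint law under $L_\vartheta$ has marginals $\mu$ and $\pi=\N(0,I_m)$, and the posterior density is $u_\vartheta$.

Changing one sign changes the law of the data by at most $CN\zeta^2l^{2s+d}\le1$ in KL divergence. Under this condition, Assouad's lemma \cite[Theorem 2.12]{Tsybakov} states that any estimator of $\vartheta$ makes, for some $\vartheta$, at least $cl^{-d}$ sign errors in expectation.

Given $\hat f$ with posterior density $\hat v$, estimate $\vartheta_k$ by the sign that fits $\hat v$ best in $L^1(\mu\otimes\pi)$ on the support of $\psi_k$. Each error contributes at least $c\zeta l^{s+d}$ to $\norm{u_\vartheta-\hat v}_{L^1(\mu\otimes\pi)}$. The lower bound in \eqref{eq:PhiH} completes the proof.
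\end{proof}

\subsection*{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
The class will be a truncated cone with vertex $L$. We arrange that $\Phi_N$ decreases towards its base, while all potentials near the base are inaccurate. Limits refer to $\min\{N,M\}\to\infty$.

\textbf{Step 1: The model.}
Let $\bar x,\bar y$ be the first coordinates of $x,y$. Let $\mu$ have independent centred Gaussian coordinates, with variances $\sigma^2$ in case (H) and $\sigma^2j^{-b}$ in case (G). Put
\[
L(x,y)=1+\tfrac12\norm{y-\bar xe_1}^2,\qquad \beta=\frac{\sigma^2}{1+\sigma^2},
\]
and choose $\sigma$ so that $1/\beta<1+\tau$. Under $\pi$ we have $\bar y\sim\N(0,1+\sigma^2)$, and under $\mu^y$ we have $\bar x\sim\N(\beta\bar y,\beta)$. Fix a smooth $\chi:\R\to[0,1]$ that is supported in $[0,3]$ and equals one on $[1,2]$.

Decompose $\Phi_N(L+h)-\Phi_N(L)=T(h)+Q(h)$, where
\[
T(h)=P_N\Big(h_0-\sum_jw_j^Lh_j\Big),\qquad Q(h)=P_N\log\sum_jw_j^L\exp\Big(-h_j+\sum_kw_k^Lh_k\Big).
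\]
The functional $T$ is linear, and $Q\ge0$. The contribution of a block to $Q$ is at most $2\max_j|h_j|$. By Hoeffding's lemma it is also at most $\frac12\max_jh_j^2$. Neither functional changes when a function of $y$ is added to $h$. Finally, $Q$ is additive over functions supported on disjoint sets of $y$.

\textbf{Step 2: Directions of descent.}
Put $R_1=\sigma\beta^{-1}\sqrt{2\log M}$ and $a_M=\E^\pi\chi(-\bar y-R_1)=M^{-1/\beta+o(1)}$. Let $\epsilon_*=\max\{\bar r_N,a_M\}$. Eventually $\epsilon_-/2\le\epsilon_*\le1$, and $N\epsilon_*\to\infty$.

We construct a convex set $\B$ that is compact under pointwise convergence. Its elements are bounded by one and vanish for $\bar y\ge3$. They are uniformly bounded in $C^s$ in case (H), and uniformly Lipschitz in case (G). With probability tending to one,
\begin{equation}\label{eq:gain}
\max_{\psi\in\B}\,(-T(\psi))\ge c\epsilon_*,\qquad \sup_{\psi\in\B}Q(\zeta\psi)\le\zeta^2\epsilon_*\quad\text{for all }\zeta>0 .
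\end{equation}

\emph{Suppose that $a_M\ge\bar r_N$.} Let $\B$ consist of the single function $\psi=-\chi(-\bar y-R_1)\chi(-\bar x-\beta R_1)$. When $-\bar y-R_1\in[0,3]$, the posterior probability that $-\bar x-\beta R_1\in[1,2]$ is at least $c$. The probability that some inner sample has $\bar x\le-\beta R_1$ is at most $M\mu(\bar x\le-\beta R_1)=o(1)$. The summands of $-T(\psi)$ thus have mean at least $ca_M$ and second moment at most $a_M$. Also $Q(\zeta\psi)\le\frac12\zeta^2P_N\chi(-\bar y-R_1)$. Since $Na_M\to\infty$, Chebyshev's inequality gives \eqref{eq:gain}.

\emph{Suppose that $a_M<\bar r_N$, in case (H).} Take $1/l=\lceil N^{1/(2s+d)}\rceil$ if $d\le2s$, and $1/l=\lceil N^{1/d}\rceil$ otherwise. Then
\[
Nl^d\ge c,\qquad l^{2s}\le\bar r_N,\qquad l^s(Nl^d)^{-1/2}\ge c\bar r_N .
\]
Let $\B=\{\sum_ka_k\phi_k:|a_k|\le l^s\}$. The bound on $Q$ is immediate, and $\max_\B(-T)=l^s\sum_k|T(\phi_k)|$.

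Let $x_i'$ be a conditionally independent copy of $x_i$ given $y_i$, and put $Y_i=\phi_k(x_i,y_i)-\phi_k(x_i',y_i)$. Then $2N\,\E|T(\phi_k)|\ge\E|\sum_iY_i|$. The $Y_i$ are independent, symmetric and bounded by one. Their variance $v$ is at least $cl^d$: the density of $\lambda$ is bounded below on $[0,1]^d$, and for small $l$ the point $(x_i',y_i)$ misses the cube with conditional probability at least $\frac12$. Comparing second and fourth moments by H\"older's inequality,
\[
\E\Big|\sum_iY_i\Big|\ge\frac{(Nv)^{3/2}}{(Nv+3N^2v^2)^{1/2}}\ge c\sqrt{Nl^d}.
\]
Thus $\sum_k|T(\phi_k)|$ has mean at least $c(Nl^d)^{-1/2}$. Replacing one block changes this sum by at most $4/N$, so its variance is at most $C/N$ by the Efron--Stein inequality. Since $l\to0$, Chebyshev's inequality gives \eqref{eq:gain}.

\emph{Suppose that $a_M<\bar r_N$, in case (G).} Let $J=\lceil2\log N\rceil$, and let $\Pi$ be the projection onto the coordinates $J+1,\dots,2J$. Under $\mu$, the density of $\Pi x$ is at most $(CJ^{b/2})^J$. A ball of radius $r$ in $\R^J$ has volume at most $(Cr/\sqrt J)^J$. For $r=c\bar r_N$ with $c\le1$ small, every such ball therefore has probability at most $e^{-J}\le N^{-2}$.

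Let $\B$ consist of all functions $\chi(\bar y)\phi(x)$ with $\phi$ $1$-Lipschitz and $|\phi|\le r$. The bound on $Q$ is again immediate. Take
\[
\phi(x)=-\max_{i\le N}\big(r-\norm{\Pi(x-x_i)}\big)_+,
\]
so that $\phi(x_i)=-r$ for all $i$. The vectors $\Pi x_{i,j}$ are independent of the weights $w^L$ and of the joint samples. Hence the weighted inner sums contribute at most $r/N$ to $T(\chi\phi)$ in absolute mean. It follows that $-T(\chi\phi)=r(\E^\pi\chi(\bar y)+o_P(1))$, which proves \eqref{eq:gain}.

\textbf{Step 3: Two perturbations of small cost.}
Let $h^{(1)}=\sqrt{\epsilon_*}\,\chi(\bar y-3)\chi(\bar x)$. By Lemma~\ref{lem:exch}(ii) and (iii), and since $\tau<1$,
\[
|\E T(h^{(1)})|\le C\sqrt{\epsilon_*}\,M^{-1}\log^{m/2}M=o(\epsilon_*).
\]
The variance of $T(h^{(1)})$ is at most $\epsilon_*/N=o(\epsilon_*^2)$. Thus $T(h^{(1)})=o_P(\epsilon_*)$, while $Q(\zeta h^{(1)})\le\zeta^2\epsilon_*$.

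Choose $0<K''<K'<K$ with $\frac1{1+K''}<\frac1{1+K}+\tau$. Put
\[
t=(\epsilon_*/M)^{1/(1+K'')},\qquad R^2=2(1+\sigma^2)\log\tfrac1t,\qquad (R')^2=2K'\sigma^2\log\tfrac1t .
\]
With $\tilde\chi=\chi(-\bar x-R')$, define
\[
h^{(2)}=\chi(\bar y-R)\Big[(K-1)(1-\tilde\chi)\log\tfrac1t-\tfrac12(\bar y-\bar x)^2\tilde\chi\Big].
\]
After subtracting a function of $y$, the function $h^{(2)}$ is bounded by $CR^2$ and vanishes outside
\[
I=\{R\le\bar y\le R+3,\ R'\le-\bar x\le R'+3\}.
\]
The Gaussian tail bound gives $(\mu\otimes\pi)(I)\le t^{1+K'}$. The same bound holds for $\lambda(I)$, because for $\bar y>0$ the posterior of $\bar x$ has positive mean and variance $\beta<\sigma^2$. Therefore
\[
\E\big(|T(h^{(2)})|+Q(h^{(2)})\big)\le CR^2Mt^{1+K'}=CR^2t^{K'-K''}\epsilon_*=o(\epsilon_*).
\]

\textbf{Step 4: The class.}
For a constant $\zeta\in(0,1]$ to be fixed below, put
\[
\mathcal C=\zeta\B+\zeta h^{(1)}+h^{(2)},\qquad \F_{N,M}=\{L+\theta h:\ \theta\in[0,1],\ h\in\mathcal C\}.
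\]
Once $R>6$, the three summands are non-zero on disjoint sets of $\bar y$. The class is convex and compact under pointwise convergence, so it is closed and $\Phi_N$ attains its minimum on it.

Let $f\in\F_{N,M}$. Outside $I$ we have $f\ge\frac12\norm{y-\bar xe_1}^2$. On $I$ we have $f\ge\frac12(\norm y^2-\bar y^2)$ and $|\bar y|\le C|\bar x|$. This gives non-negativity, and the lower bound in \eqref{eq:growth} with any $\varepsilon>0$ in place of $C_1/2$. On the support of $h^{(2)}$, this function and its derivatives up to any fixed order are bounded by $CR^2\le C\jap z^2$. This gives the upper bound in \eqref{eq:growth} and Assumption~\ref{a:reg}. Finally,
\[
f\le L+1+(K-1)\log(1/t)\,\mathbf 1_{\{\bar y\ge R\}},
\]
and $Z(y)\le t$ for $\bar y\ge R$. Hence $Z_f\ge e^{-1}Z^K$. This proves (a).

\textbf{Step 5: Minimizers are close to the base.}
Let $G=\max_{\mathcal C}(-T)$. For fixed $\zeta$, Steps 2 and 3 show that with probability tending to one
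\[
G\ge c\zeta\epsilon_*,\qquad \sup_{\mathcal C}Q\le3\zeta^2\epsilon_* .
\]
On this event, let $\hat f=L+\hat\theta\hat h$ be a minimizer, with $\hat h\in\mathcal C$. Since $Q\ge0$,
\[
-\hat\theta G\le\Phi_N(\hat f)-\Phi_N(L)\le-G+3\zeta^2\epsilon_* .
\]
Therefore $1-\hat\theta\le C\zeta$, with $C$ independent of $\zeta$.

\textbf{Step 6: The error.}
Let $\bar y\in[R+1,R+2]$. Remove from $e^{-\hat f}$ the factor $\exp(-1-\frac12(\norm y^2-\bar y^2))$, which does not depend on $x$. The $\mu$-integral of the remaining function over $\{\bar x>0\}$ is at most
\[
t^{1+\hat\theta(K-1)}\le t^{K-C\zeta}.
\]
Its integral over $\{\tilde\chi=1\}\subset\{\bar x<0\}$ is at least
\[
\mu(\tilde\chi=1)\,e^{-C(1-\hat\theta)R^2}\ge t^{K'+C\zeta+o(1)}.
\]
Fix $\zeta$ so small that $2C\zeta<K-K'$ and $\hat\theta\ge\frac12$. Then $\mu^y_{\hat f}(\bar x>0)\to0$, whereas $\mu^y(\bar x>0)\to1$, uniformly over these $y$. So $d_{TV}(\mu^y,\mu_{\hat f}^y)\ge\frac12$ on a set of $\pi$-measure $t^{1+o(1)}\ge c\omega_-$.

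Now let $\bar y\in[4,5]$. There $\hat f-L=\hat\theta\zeta\sqrt{\epsilon_*}\,\chi(\bar x)$, which vanishes for $\bar x<0$. Hence
\[
\mu_{\hat f}^y(\bar x<0)=\frac{\mu^y(\bar x<0)}{\E^{\mu^y}e^{-(\hat f-L)}}\ge\mu^y(\bar x<0)+c\sqrt{\epsilon_*}.
\]
So $d_{TV}(\mu^y,\mu^y_{\hat f})\ge c\sqrt{\epsilon_*}$ on a set of fixed positive $\pi$-measure. The lower bound in \eqref{eq:PhiH} and Pinsker's inequality give (b).
\end{proof}

\end{document}
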